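# A SHARP ITERATION LOWER BOUND FOR INTERIOR-POINT METHODS WITH CAUCHY-TYPE DECREASE ON FOUR SECOND-ORDER CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every small $\varepsilon$ we construct a concave quadratic program over a product of four second-order cones, with bounded data and $O(\varepsilon^{-1/2})$ variables, on which a class of interior-point methods needs $\Omega(1/\varepsilon)$ steps to reach complementarity gap $\varepsilon$. The class allows any self-concordant barrier of bounded parameter, and any steps that are bounded in the local norm and give a Cauchy-type decrease. The method starts at a prescribed point, with a nonincreasing barrier weight of size $O(\varepsilon^{2/3})$. For the logarithmic barrier the bound is attained, and the starting point passes the centering test of the Lu–Yuan trust-region algorithm. With one, two, and three cones we obtain the exponents $1/2$, $3/4$, and every number below $1$.

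**Key words.** interior-point algorithm, trust region, second-order cone, lower bound, nonconvex quadratic programming

**AMS subject classifications.** 90C26, 90C51, 90C60

## 1. Introduction

For a convex quadratic program with a barrier of parameter $\vartheta$, interior-point methods reach accuracy $\varepsilon$ in $O(\sqrt\vartheta\ln(1/\varepsilon))$ steps. The bounds for nonconvex problems are much weaker. Ye [19] computed approximate KKT points of a quadratic program in a number of steps nearly linear in $1/\varepsilon$, and Faybusovich and Lu [6] extended his method to symmetric cones. Haeser, Liu, and Ye [8] proved an $O(1/\varepsilon)$ bound for quadratic objectives on the orthant. For general objectives on cones, see Dvurechensky and Staudigl [5] and He and Lu [10]. Lu and Yuan [11] proposed a primal barrier trust-region algorithm for nonconvex quadratic programs over symmetric cones. They showed that an inner iteration with barrier weight $\mu$ ends with gap at most $(\vartheta+\sqrt\vartheta)\mu$, and they took this as evidence that $\vartheta$ governs the complexity as it does in the convex case.

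Second-order cones are the natural test of this idea, because a product of $m$ of them has $\vartheta=2m$ in any dimension. Moreover, a quadratic can be minimized globally over a bounded set defined by a fixed number of quadratic constraints in time polynomial in the input size and $\ln(1/\varepsilon)$ (Bienstock [3]). One might therefore expect the rate $1/\varepsilon$ to improve when $\vartheta$ is fixed.

We show that it does not improve, already for $\vartheta=8$, if the steps are bounded in the local norm and give a Cauchy-type decrease. Our lower bounds on the number of steps are as follows.

| cones | $\vartheta$ | lower bound |
|---|---|---|
| 1 | 2 | $\varepsilon^{-1/2}$ |
| 2 | 4 | $\varepsilon^{-3/4}$ |
| 3 | 6 | $\varepsilon^{-a}$ for each $a<1$ |
| 4 | 8 | $\varepsilon^{-1}$, which is attained |

The method may know the whole instance, choose its steps with full foresight, and use any self-concordant barrier of bounded parameter. It must start at a prescribed point, whose barrier value is within $O(\ln(1/\varepsilon))$ of the minimum, with weight $O(\varepsilon^{2/3})$. Under these conditions the bounds cover the algorithm of [11] with bounded radii and exact or Steihaug–Toint steps.

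Earlier negative results are of other kinds. Tseng and Ye [16] showed that interior-point methods may fail to find local minimizers of quadratic programs. The slow examples of Cartis, Gould, and Toint [4] have nonquadratic objectives. Fearnley et al. [7] proved CLS-completeness of the KKT problem for quadratic programs, and Allamigeon, Gaubert, and Vandame [1] proved a barrier-independent lower bound for path following in linear programming. Both need a growing number of constraints. Hamaguchi, Marumo, and Takeda [9] obtained sharp oracle lower bounds with quadratic objectives, for a Euclidean stationarity measure, by hiding either the objective or the feasible set from the algorithm. We know of no earlier bound that matches the rate $1/\varepsilon$ with explicit data and a bounded barrier parameter.

Our instance has a narrow valley along the boundary of the feasible set, of slope about $\sqrt\varepsilon$ and length about $1/\sqrt\varepsilon$. Sufficient decrease keeps the iterates in the valley, and so near the boundary that they advance about $\sqrt\varepsilon$ per step. The difficulty is to build such a valley from a fixed number of quadratics. We do this by sliding the ground state of a discrete harmonic oscillator along a snowflake curve in $\mathbb R^3$. Functions that descend along a fractal curve of critical points go back to Whitney [18], snowflake embeddings to Assouad [2], and long corridors in lower bounds for local minimization appear in Vavasis [17]. Measuring paths in the barrier metric follows Nesterov and Todd [14].

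Section 2 collects facts about barriers. Section 3 defines the class of methods and gives the upper bound. We build the valley in section 4 and prove the lower bound in section 5. Section 6 treats the starting point and the trust-region subproblem, and section 7 lists open questions. The curve is constructed in the appendix.

## 2. Barriers and approximate KKT points

We minimize a quadratic $q$ over a compact convex set $X$ with nonempty interior $X^\circ$. Equality constraints are eliminated by working in the affine subspace that they define. The Euclidean norm is $|\cdot|$. We measure stationarity by
$$\operatorname{gap}(x)=\max_{y\in X}\langle q'(x),x-y\rangle ,$$
which vanishes exactly at KKT points. In conic form, every dual feasible slack $\omega=q'(x)-A^*y\in K^*$ satisfies $\langle x,\omega\rangle\ge\operatorname{gap}(x)$.

**DEFINITION 2.1.** *A $\nu$-barrier for $X$, where $\nu\ge1$, is a $C^3$ function $F$ on $X^\circ$ that has positive definite Hessian, tends to infinity at the boundary, and satisfies*
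$$|F'''(x)[d,d,d]|\le2\|d\|_x^3,\qquad \|F'(x)\|_x^*\le\sqrt\nu .$$
*Here $\|d\|_x=\langle d,F''(x)d\rangle^{1/2}$, and $\|\cdot\|_x^*$ is the dual norm. We normalize $F$ by $\min F=0$.*

A $\vartheta$-normal barrier for a cone restricts to a $\vartheta$-barrier on the feasible set. The merit function is $f_\mu=q+\mu F$, where $\mu=1/\eta$ in the notation of [11].

**LEMMA 2.1.** *Let $F$ be a $\nu$-barrier and $x\in X^\circ$.*

(a) *If $\|d\|_x<1$, then $x+d\in X^\circ$ and*
$$\Big|F(x+d)-F(x)-\langle F'(x),d\rangle-\tfrac12\|d\|_x^2\Big|\le\frac{\|d\|_x^3}{3(1-\|d\|_x)}.$$

(b) *If $x+d\in X$ and $\langle F'(x),d\rangle\ge0$, then $\|d\|_x\le\nu+2\sqrt\nu$. In particular, $\|d\|_x\le3\nu$ whenever both $x+d$ and $x-d$ lie in $X$.*

(c) *If $x=ay+(1-a)w$ with $y\in X^\circ$, $w\in X$, and $0<a\le1$, then $F(x)\le F(y)+\nu\ln(1/a)$.*

**LEMMA 2.2.** *Let $X$ be a slice of a symmetric cone, and let $F$ come from its logarithmic barrier of parameter $\vartheta$. If $\|f_\mu'(x)\|_x^*<\mu$, then $\operatorname{gap}(x)\le(\vartheta+\sqrt\vartheta)\mu$.*

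For Lemma 2.1, see [12, section 4.2], [13, Chapter 2], and [15, Chapter 2]. Lemma 2.2 follows from [11, Lemma 4.1].

## 3. Descent sequences

In this section we isolate the properties of a method that the lower bound uses.

**DEFINITION 3.1.** *Let $0<\theta\le1$, $x_k\in X^\circ$, and $\mu_k\ge0$. Put $\ell_k=\|x_{k+1}-x_k\|_{x_k}$ and $\psi_k=\|f_{\mu_k}'(x_k)\|_{x_k}^*+\mu_k$. We call $(x_k,\mu_k)$ a $\theta$-descent sequence if, for all $k$,*
$$\ell_k\le1/\theta,\tag{3.1}$$
$$f_{\mu_k}(x_k)-f_{\mu_k}(x_{k+1})\ge\theta\psi_k\ell_k,\tag{3.2}$$
$$\mu_{k+1}\le\mu_k+\mu_k^2\ell_k/\theta.\tag{3.3}$$

By Cauchy-type decrease we mean (3.2). Every nonincreasing sequence of weights satisfies (3.3).

We recall Algorithm 4.1 of [11]. Let $g=\|f_\mu'(x)\|_x^*$, and let $\lambda$ be the least eigenvalue of $f_\mu''(x)$ relative to $F''(x)$. The weight is lowered when
$$g<\epsilon_1\mu\quad\text{and}\quad\lambda>-\epsilon_2\mu,\tag{3.4}$$
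where $\epsilon_1,\epsilon_2\in(0,1)$ are fixed. Otherwise a trial step $d$ with $\|d\|_x\le\alpha$ is computed, and its predicted reduction is
$$\mathit{Pred}=-\langle f_\mu'(x),d\rangle-\tfrac12\langle d,f_\mu''(x)d\rangle .$$
A strictly feasible step is accepted if the actual reduction is at least $\eta_1'\mathit{Pred}$. The radius $\alpha$ is not reduced if the actual reduction is at least $\eta_2'\mathit{Pred}$, and it never shrinks by more than a fixed factor. Here $0<\eta_1'\le\eta_2'<1$.

We consider trial steps that satisfy, for a fixed $\kappa_0>0$,
$$\mathit{Pred}\ge\begin{cases}\kappa_0\,g\min\{g/\mu,\alpha\}&\text{if }g\ge\epsilon_1\mu,\\ \kappa_0|\lambda|\alpha^2&\text{otherwise.}\end{cases}\tag{3.5}$$
If $q$ is concave, then $f_\mu''\preceq\mu F''$, so the Cauchy point satisfies the first case with $\kappa_0=1/2$. A step along a least eigenvector does the same in the second case. Thus exact steps satisfy (3.5). So do Steihaug–Toint steps, provided that the second case is handled by an eigenvector step or the curvature test is dropped, as it is in [11, section 5]. For small $\mu$, (3.5) is stronger than the conditions (4.14)–(4.15) of [11]. Proposition 6.2 treats those weaker conditions.

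**LEMMA 3.1.** *Let $q$ be concave. Suppose that the trial steps satisfy (3.5) and that the radii are at most $\bar\alpha$. Then the accepted iterates form a $\theta$-descent sequence, where $\theta$ depends only on $\kappa_0$, $\bar\alpha$, the initial radius, and the constants of the algorithm.*

*Proof.* Put $\psi=g+\mu$. In the first case of (3.5), $\psi\le(1+1/\epsilon_1)g$ and $g/\mu\ge\epsilon_1$. In the second case, $\psi\le2\mu$ and $|\lambda|\ge\epsilon_2\mu$. Since $\alpha\le\bar\alpha$, both cases give $\mathit{Pred}\ge c\psi\alpha^2$ for a constant $c>0$.

By Lemma 2.1(a), if $\alpha\le1/2$ the step is strictly feasible, and the actual and predicted reductions differ by at most $\psi\alpha^3$. So the radius is not reduced when $\alpha\le\min\{1/2,(1-\eta_2')c\}$, and it stays above a constant $\underline\alpha>0$. Every accepted step therefore reduces $f_\mu$ by at least $\eta_1'c\,\underline\alpha\,\psi\|d\|_x$. ∎

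For concave $q$ the definition also covers steps of the type used in [8, 19], which minimize $q(x+d)+\mu\langle F'(x),d\rangle$ over $\|d\|_x\le\alpha$ for a fixed $\alpha<1$. Such a step reduces $f_\mu$ by at least $\alpha g-C_\alpha\mu$. If steps are taken only while the reduction is at least $c\mu$, a convex combination of these two bounds gives (3.2). The case $\mu=0$ is affine scaling. Condition (3.3) admits the potential-reduction weights $\mu=(q(x)-\underline q)/\rho$ when $q-\underline q\ge1$ on $X$, because a step that reduces $f_\mu$ raises $q$ by at most $\sqrt\nu\mu\|d\|_x$.

The following upper bound is a simple case of the analyses in [6, 8, 19].

**THEOREM 3.1.** *In the setting of Lemma 2.2, let $q$ be concave and $\Delta=\max_Xq-\min_Xq$. From any $x_0\in X^\circ$ there is a $\frac14$-descent sequence with constant weight $\mu=\varepsilon/(2\vartheta)$ that reaches gap at most $\varepsilon$ within $8\vartheta\Delta/\varepsilon+4F(x_0)$ steps.*

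*Proof.* While the gap exceeds $\varepsilon$, Lemma 2.2 gives $g\ge\mu$. By Lemma 2.1(a), the steepest descent step of local length $1/2$ reduces $f_\mu$ by at least
$$g/2-5\mu/24\ge(g+\mu)/8\ge\mu/4 .$$
The total reduction is at most $\Delta+\mu F(x_0)$. ∎

## 4. A long valley on the sphere

From now on the pair $(m,D)$ is one of
$$(1,0),\qquad(2,1),\qquad(3,D)\ \text{with }1\le D<2,\qquad(4,2).\tag{4.1}$$
Let $E_0=\{t\in\mathbb R^m:\sum_it_i=0\}$, a space of dimension $m-1$. We assume $m\ge2$ until the last paragraph of this section. The next lemma is proved in the appendix.

**LEMMA 4.1.** *There is $\kappa\in(0,1]$, depending only on $(m,D)$, with the following property. For every $\Lambda\ge1$ there is a unit-speed curve $\Gamma:[-\Lambda,\Lambda]\to E_0$ of diameter at most $\Lambda^{1/D}/\kappa$ such that $\Gamma'$ is $2$-Lipschitz and*
$$|\Gamma(u)-\Gamma(v)|^2\ge\kappa\min\{|u-v|^2,|u-v|\}\quad\text{for all }u,v.$$

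Let $1/h$ be a large integer, put $L=h^{-2}$, and let $M=Nh\ge L$ with $N$ an integer. Take $\Lambda=M/L$ and $\gamma(u)=L\Gamma(u/L)$ on $[-M,M]$. Then $\gamma$ has unit speed, $\gamma'$ is $(2/L)$-Lipschitz, and
$$|\gamma(u)-\gamma(v)|^2\ge\kappa\min\{|u-v|^2,L|u-v|\},\qquad\operatorname{diam}\gamma\le LM^{1/D}/\kappa.\tag{4.2}$$

Put $n=2N+1$, $u_j=jh$, and $\gamma_j=\gamma(u_j)$ for $|j|\le N$. Vectors in $\mathbb R^n$ are indexed by these $j$ and extended by zero. Define the symmetric matrix $P$ by
$$\langle\zeta,P\zeta\rangle=h^{-2}\sum_{j\in\mathbb Z}(\zeta_{j+1}-\zeta_j)^2 ,$$
so that $0\preceq P\preceq4LI$. For a unit vector $\zeta$, write $\mathbb E\varphi=\sum_j\zeta_j^2\varphi(u_j)$ and set
$$T=\mathbb E\gamma,\qquad U=\mathbb Eu,\qquad V=\langle\zeta,P\zeta\rangle+\mathbb E|\gamma-T|^2,\qquad G=V-\delta U,$$
where $\delta>0$. The function $V$ forms the walls of the valley, $U$ is the position along it, and $\delta$ is its slope.

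Let $\nabla$ denote the gradient on the unit sphere. With $W(u)=|\gamma(u)-T|^2$ and $H=P+\operatorname{diag}(W(u_j))$, differentiation gives
$$\nabla V=2(H-VI)\zeta,\qquad\nabla U=2(\operatorname{diag}(u_j)-UI)\zeta.\tag{4.3}$$

Let $\zeta^0$ be the unit vector proportional to the tent $\max\{2-|u_j|,0\}$. We translate $\gamma$ so that $T(\zeta^0)=0$. This changes neither $U$ nor $V$.

**LEMMA 4.2.** *There are $C_0$ and $\delta_0\in(0,\kappa/2]$, depending only on $\kappa$, with the following property. For each $\delta\in(0,\delta_0]$ one can choose $h$ so that, for all large $M$, every unit vector with $V\le1.35$ and $|U|\le M/2$ satisfies*

(a) $|\nabla U|\le C_0(1+|\nabla G|)$;

(b) $|\nabla G|\ge1/40$ *if* $V\ge1.25$;

(c) $|\nabla G|\ge\delta/2$.

*Moreover, $U(\zeta^0)=0$ and $V(\zeta^0)\le\min\{1.2,\delta M/4\}$.*

*Proof.* In this proof $C$ denotes constants that depend only on $\kappa$. Note that $\mathbb EW\le2$ and $\langle\zeta,P\zeta\rangle\le2$.

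*Step 1: the potential $W$ is nearly harmonic.* Let $v$ minimize $W$ on $[-M,M]$, and put $y=u-v$. Then $|\gamma(u)-\gamma(v)|\le2\sqrt{W(u)}$, so (4.2) gives
$$\kappa\min\{y^2,L|y|\}\le4W,\qquad\min\{|y|,L\}\le C\sqrt W,\qquad|y|\le C(\sqrt W+W/L).\tag{4.4}$$
Hence $|U-v|\le\mathbb E|y|\le C$, and $|v|\le3M/4$ for large $M$. In particular $W'(v)=0$, so $T-\gamma(v)$ is orthogonal to $\tau=\gamma'(v)$. Also,
$$|\gamma'(u)-\tau|\le2\min\{|y|,L\}/L\le C\sqrt W/L.\tag{4.5}$$

Let $\Pi$ be the orthogonal projection onto $\tau^\perp$. The norm of $\Pi(\gamma(u)-\gamma(v))$ is at most $y^2/L$ when $|y|\le L$, and at most $2\sqrt W$ otherwise. By (4.4) it is at most $CW/L$ in both cases. Therefore
$$|T-\gamma(v)|=|\mathbb E\,\Pi(\gamma-\gamma(v))|\le C/L .$$
Put $Y=3/\sqrt\kappa$, and take $h$ so small that $L\ge Y$. Taylor expansion at $v$ and (4.4) give
$$|W-y^2|\le C/L\quad(|y|\le Y),\qquad W\ge2\quad(|y|\ge Y).\tag{4.6}$$

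*Step 2: a spectral gap.* Test $H$ with the tent centered at the grid point nearest to $v$. By (4.6), as $h\to0$ its Rayleigh quotient tends, uniformly in $\zeta$ and $M$, to
$$\frac{4+\int_{-2}^2(2-|y|)^2y^2\,dy}{\int_{-2}^2(2-|y|)^2\,dy}=\frac{4+32/15}{16/3}=1.15 .$$
So the least eigenvalue of $H$ is at most $1.2$ for small $h$.

Let $\mathcal I=\{j:|u_j-v|\le1.2\}$, a set of $l\le2.4/h+1$ consecutive indices. The second eigenvalue of the Laplacian of a path with $l$ vertices is $4\sin^2(\pi/2l)$. Hence $\sum_{\mathcal I}\varphi_j=0$ implies
$$\langle\varphi,P\varphi\rangle\ge4h^{-2}\sin^2\!\Big(\frac\pi{2l}\Big)\sum_{\mathcal I}\varphi_j^2\ge1.4\sum_{\mathcal I}\varphi_j^2$$
for small $h$, since $(\pi/2.4)^2>1.7$. Outside $\mathcal I$ we have $W(u_j)\ge1.4$ by (4.6). Thus $\langle\varphi,H\varphi\rangle\ge1.4|\varphi|^2$ on a hyperplane, and the second eigenvalue of $H$ is at least $1.4$. So $H$ has no eigenvalue in $(1.2,1.4)$, and (4.3) gives
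$$|\nabla V|\ge0.1\quad\text{if }1.25\le V\le1.35.\tag{4.7}$$

*Step 3: proof of (a) and (b).* By (4.3), $\operatorname{diag}(W(u_j))\zeta=\frac12\nabla V+V\zeta-P\zeta$. Hence $(\mathbb EW^2)^{1/2}\le\frac12|\nabla V|+2+4L$. With (4.4) we obtain
$$|\nabla U|\le2(\mathbb Ey^2)^{1/2}\le C(1+|\nabla V|)\le C(1+|\nabla G|+\delta|\nabla U|).$$
Take $C_0=2C$ and $\delta_0=\min\{\kappa/2,1/(20C_0)\}$. Then (a) follows. If $V\ge1.25$, then (4.7) and (a) give $0.1\le|\nabla G|+(1+|\nabla G|)/20$, which implies (b).

*Step 4: proof of (c).* We differentiate along an approximate translation of $\zeta$. Put $b_j=\zeta_{j+1}-\zeta_j$, and let $\xi_j=(b_j+b_{j-1})/(2h)$ for $|j|\le N$. Then $\xi\perp\zeta$, $\sum_jb_j^2\le2h^2$, and $|\xi|\le\sqrt2$. Telescoping and summation by parts give
$$2\langle P\zeta,\xi\rangle=\frac{\zeta_{-N}^2-\zeta_N^2}{h^3},\qquad2\sum_jw_j\zeta_j\xi_j=-\sum_{j=-N}^{N-1}\zeta_j\zeta_{j+1}\frac{w_{j+1}-w_j}h\tag{4.8}$$
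for any numbers $w_j$. Taking $w_j=u_j$, we find
$$-\langle\nabla U,\xi\rangle=\sum_j\zeta_j\zeta_{j+1}=1-\tfrac12\sum_jb_j^2\ge1-h^2 .$$

Next we bound the two parts of $\langle\nabla V,\xi\rangle=2\langle H\zeta,\xi\rangle$. By (4.4), $W(\pm M)\ge\kappa M/16$. So $\zeta_{\pm N}^2\le C/M$, and the first expression in (4.8) is at most $C/(Mh^3)$ in absolute value.

For the second part, take $w_j=W(u_j)$ and put $a_j=2\langle\gamma_j-T,\tau\rangle$. By (4.5),
$$|W'(u)-2\langle\gamma(u)-T,\tau\rangle|\le CW(u)/L .$$
Since $\gamma$ and $\sqrt W$ are $1$-Lipschitz, averaging over $[u_j,u_{j+1}]$ gives
$$\Big|\frac{w_{j+1}-w_j}h-a_j\Big|\le2h+\frac CL\big(1+\min\{w_j,w_{j+1}\}\big).$$
These errors contribute at most $Ch$ to (4.8), because $\mathbb EW\le2$ and $1/L\le h$. For the main term we use $\sum_j\zeta_j^2a_j=0$, which holds by the definition of $T$:
$$\Big|\sum_j\zeta_j\zeta_{j+1}a_j\Big|=\Big|\sum_j\zeta_ja_jb_j\Big|\le(4\,\mathbb EW)^{1/2}(2h^2)^{1/2}\le4h .$$
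Altogether,
$$\langle\nabla G,\xi\rangle\ge\delta-Ch-C/(Mh^3).$$
Choose $h$ small, and then $M$ large, so that the right side is at least $3\delta/4$. Since $|\xi|\le\sqrt2$, this proves (c).

Finally, $U(\zeta^0)=0$ by symmetry. Since $|\gamma(u)-\gamma(0)|\le|u|$, we have $V(\zeta^0)\le\langle\zeta^0,P\zeta^0\rangle+\sum_j(\zeta^0_j)^2u_j^2$. This tends to $1.15$ as in Step 2, and $1.2\le\delta M/4$ for large $M$. ∎

For $m=1$ we use simpler data: $n=2$, $P=0$, $\gamma_1=\gamma_2=0$, $(u_1,u_2)=(1,-1)$, $M=1$, and $\zeta^0=(1,1)/\sqrt2$. Then $V=0$ and $|\nabla U|=2\sqrt{1-U^2}$. So the conclusions of Lemma 4.2 hold with $C_0=2$ and $\delta_0=1$.

## 5. The lower bound

The function $G$ is quartic. We now use $m$ convex constraints to turn it into a quadratic.

Fix $\delta$ and $h$ as in Lemma 4.2, and let $\sigma>0$ be small. For $m\ge2$, let $M$ be the largest multiple of $h$ not exceeding $(\kappa/(2L\sigma))^D$. Define
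$$B=P+\operatorname{diag}(|\gamma_j|^2-\delta u_j),\qquad A_i=\operatorname{diag}(1+\sigma\gamma_{j,i})\quad(1\le i\le m),$$
where $\gamma_{j,i}$ is the $i$th coordinate of $\gamma_j$. The origin lies in the convex hull of the $\gamma_j$. So for small $\sigma$, (4.2) gives
$$\sigma|\gamma_j|\le\tfrac12,\qquad\sigma^2M\le\tfrac14,\qquad\sigma^2\|B\|\le1,\qquad\tfrac12I\preceq A_i\preceq\tfrac32I.\tag{5.1}$$
These bounds also hold for $m=1$. In all cases $M$ and $n$ are of order $\sigma^{-D}$.

Our instance, in the variables $x=(z,t)\in\mathbb R^n\times E_0$, is
$$\min\quad q(x)=\sigma^2\langle z,Bz\rangle-|t|^2+5m(1-|z|^2)\tag{5.2}$$
$$\text{subject to}\quad s_i(x)=1+t_i-\langle z,A_iz\rangle\ge0,\qquad1\le i\le m.\tag{5.3}$$

The $i$th constraint says that $(A_i^{1/2}z,\ t_i/2,\ 1+t_i/2)$ lies in a second-order cone. Thus the feasible set $X$ is affinely isomorphic to a slice of a product of $m$ such cones. The logarithmic barrier of the product has $\vartheta=2m$ and restricts to $-\sum_i\ln s_i$.

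The data are well scaled. Since $\sum_iA_i=mI$, the mean slack is
$$\bar s=\frac1m\sum_is_i=1-|z|^2 .$$
On $X$ we have $|z|\le1$ and $t_i\ge-1$, so $|t|^2\le12$. The set $X$ lies between the balls of radii $1/2$ and $4$ about the origin. The Hessian of $q$ is negative definite with norm at most $42$, and $q$ varies by at most $34$ on $X$.

Where $z\ne0$ we use $\zeta=z/|z|$ and $s=(s_1,\dots,s_m)$ as coordinates. The inverse map is
$$z=\sqrt{1-\bar s}\;\zeta,\qquad t=(1-\bar s)\,\sigma T(\zeta)+s-\bar s\mathbf 1 .$$
Since $G=\langle\zeta,B\zeta\rangle-|T|^2$, we have
$$q=\sigma^2G(\zeta)+R(\zeta,s),\qquad R=5m\bar s-\bar s\,\sigma^2\langle\zeta,B\zeta\rangle+\sigma^2|T|^2-|t|^2 .$$

Note that $R(\zeta,0)=0$. If $s\ge0$ and $\bar s\le1/8$, then $|t|\le1$ and $|\partial t/\partial s_i|\le3/2$. By (5.1), the mixed derivatives of $R$ in $\zeta$ and $s$ are bounded by an absolute constant. In this region we therefore have
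$$1\le\frac{\partial R}{\partial s_i}\le9,\qquad\bar s\le R\le36\bar s,\qquad|\nabla_\zeta R|\le C\bar s.\tag{5.4}$$
In this section $C$ denotes absolute constants, and $s_*=\min_is_i$.

**LEMMA 5.1.** *There is an absolute constant $c_0\in(0,1/8]$ such that the following holds for small $\sigma$, every $\nu$-barrier $F$ for $X$, and every $x\in X^\circ$ with $\bar s\le c_0$.*

(a) *Every direction $d=(d_z,d_t)$ satisfies $|d_z|\le\sqrt{2s_*}\,\|d\|_x$.*

(b) $\sigma^2\sqrt{s_*}\,|\nabla G|+\min\{\bar s,\sqrt{s_*}\}\le18\nu\|q'(x)\|_x^*$.

(c) $F(x)\le\nu\ln(C/s_*)$.

(d) *If $|\nabla G|\ge\delta/2$, then $\operatorname{gap}(x)\ge\delta^2\sigma^4/2304$.*

*Proof.* A direction $d$ is determined by the derivatives $\dot\zeta\perp\zeta$ and $\dot s\in\mathbb R^m$ of the coordinates along it, and these can be prescribed freely. We have
$$s_i(x+d)=s_i+\dot s_i-\langle d_z,A_id_z\rangle,\qquad|d_z|^2\le|\dot\zeta|^2+\Big(\frac1m\sum_i\dot s_i\Big)^2.\tag{5.5}$$
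Let $e\perp\zeta$ be a unit vector with $\langle\nabla G,e\rangle=|\nabla G|$.

(a) If $\|d\|_x=1$, then $x\pm d\in X$. Averaging the first formula of (5.5) over the two signs gives $\frac12|d_z|^2\le s_i$ for all $i$.

(b) Put $w=\min\{\bar s,\sqrt{s_*}\}$, and choose $\dot\zeta=\sqrt{s_*}\,e/3$ and $\dot s=ws/(3\bar s)$. Then $|\dot s_i|\le s_i/3$ and $\langle d_z,A_id_z\rangle\le s_*/3$. So $x\pm d\in X$, and $\|d\|_x\le3\nu$ by Lemma 2.1(b). By (5.4),
$$3\langle q'(x),d\rangle\ge\sigma^2\sqrt{s_*}\,|\nabla G|+w-C\bar s\sqrt{s_*}.$$
Since $\bar s\sqrt{s_*}\le w\sqrt{\bar s}$, the last term is at most $w/2$ in absolute value when $c_0$ is small. This proves (b).

(c) The $s_i$ have uniformly bounded gradients near $X$, so $X$ contains a ball of radius $s_*/C$ about $x$. Extend the segment from the minimizer of $F$ through $x$ to the boundary of this ball. Now apply Lemma 2.1(c), using $\operatorname{diam}X\le8$.

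(d) Put $\rho=\delta\sigma^2/576$ and $\beta=4(\rho^2+\bar s^2)$, so that $\beta\le1/4$. Choose $\dot\zeta=-\rho e$ and $\dot s_i=\beta-s_i$. By (5.5), $|d_z|^2\le\beta/4+\beta^2\le\beta/2$, so $s_i(x+d)\ge\beta/4$ and $x+d\in X$. By (5.4),
$$\operatorname{gap}(x)\ge-\langle q'(x),d\rangle\ge\tfrac12\delta\sigma^2\rho-144\rho^2+\bar s\,(1-C\rho-144\bar s).$$
The last term is nonnegative for small $\sigma$ and $c_0$. The first two add up to $\delta^2\sigma^4/2304$. ∎

We can now prove the main result. For $0<a\le1$ let
$$x(a)=(\sqrt{1-a}\;\zeta^0,\,0).$$
Since $T(\zeta^0)=0$, all slacks at $x(a)$ equal $a$.

**THEOREM 5.1.** *Let $(m,D)$ be as in (4.1), $0<\theta\le1$, and $\nu\ge1$. There is $c>0$ such that, for every sufficiently small $\varepsilon$, some instance (5.2)–(5.3) with $n=O(\varepsilon^{-D/4})$ has the following property. Put $x_0=x(\varepsilon^{2/3})$. For every $\nu$-barrier $F$ for $X$ we have $F(x_0)=O(\ln(1/\varepsilon))$, and every $\theta$-descent sequence that starts at $x_0$ with $\mu_0\le5\varepsilon^{2/3}$ satisfies*
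$$\operatorname{gap}(x_k)>\varepsilon\qquad\text{for all }k<c\,\varepsilon^{-(2+D)/4}.$$
*All constants depend only on $m$, $D$, $\theta$, and $\nu$.*

*Proof.* We fix $\delta$ in Step 2 in terms of $C_0$, $\delta_0$, $\theta$, and $\nu$ alone. Then $h$ is given by Lemma 4.2, and we put $\sigma^2=50\sqrt\varepsilon/\delta$. For $\bar s\le c_0$ define
$$\Phi(x,\mu)=f_\mu(x)+\delta\sigma^2U=\sigma^2V+R+\mu F .$$
The three terms on the right are nonnegative. Call $(x,\mu)$ *trapped* if
$$\bar s\le c_0,\qquad|U|\le M/2,\qquad\Phi(x,\mu)\le1.35\,\sigma^2 .$$

At a trapped pair, $\bar s\le R\le2\sigma^2$ and $V\le1.35$. So Lemma 4.2 applies, and Lemma 5.1(d) gives $\operatorname{gap}(x)\ge2500\varepsilon/2304>\varepsilon$. Lemma 5.1(c) gives the bound on $F(x_0)$, and hence
$$\Phi(x_0,\mu_0)\le\sigma^2V(\zeta^0)+O(\varepsilon^{2/3}\ln(1/\varepsilon))=\sigma^2\big(V(\zeta^0)+o(1)\big).\tag{5.6}$$
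Thus $(x_0,\mu_0)$ is trapped. It remains to show that the sequence stays trapped for a long time.

*Step 1: the advance in one step.* Let $(x_k,\mu_k)=(x,\mu)$ be trapped. We drop the index $k$, mark the next iterate by $+$, and write $d=x_+-x$ and $\Delta U=U_+-U$. By Lemma 5.1(a) and (3.1), $|d_z|\le2\sigma/\theta$. So $\bar s_+\le c_0$ for small $\sigma$. Expanding
$$|z_+|^2\Delta U=\langle z+d_z,(\operatorname{diag}(u_j)-UI)(z+d_z)\rangle$$
gives $|\Delta U|\le2(|\nabla U||d_z|+2M|d_z|^2)$. By Lemma 5.1(a), Lemma 4.2(a), and (5.1),
$$\sigma^2|\Delta U|\le\Big(3C_0\sigma^2\sqrt{s_*}\,(1+|\nabla G|)+\frac{2s_*}\theta\Big)\ell.\tag{5.7}$$

Put $K=18\nu^{3/2}$ and $w=\min\{\bar s,\sqrt{s_*}\}$, so that $w\ge s_*$. Since $\|q'(x)\|_x^*\le\sqrt\nu\,\psi$, Lemma 5.1(b) gives
$$\sigma^2\sqrt{s_*}\,|\nabla G|+w\le K\psi.\tag{5.8}$$
This controls every term of (5.7) except $\sigma^2\sqrt{s_*}$. For that term we always have
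$$\sigma^2\sqrt{s_*}\le s_*+\sigma^4\le K\psi+\sigma^4 .$$
If $\Phi(x,\mu)\ge1.3\,\sigma^2$, the summand $\sigma^4$ is not needed, because one of three cases occurs.

- If $V\ge1.25$, then Lemma 4.2(b) and (5.8) give $\sigma^2\sqrt{s_*}\le40K\psi$.
- If $R\ge\sigma^2/40$, then (5.4) gives $\sigma^2\sqrt{s_*}\le C\bar s\sqrt{s_*}\le Cw\le CK\psi$.
- If $\mu F\ge\sigma^2/40$, then Lemma 5.1(c) gives $\sigma^2\sqrt{s_*}\le40\nu\mu\sqrt{s_*}\ln(C/s_*)\le C\nu\psi$.

Put $\chi=1$ if $\Phi(x,\mu)<1.3\,\sigma^2$, and $\chi=0$ otherwise. We have shown that
$$\sigma^2|\Delta U|\le C_1(\psi+\chi\sigma^4)\,\ell,\tag{5.9}$$
where $C_1$ depends only on $C_0$, $\theta$, and $\nu$. In particular, $C_1$ does not depend on $\delta$.

*Step 2: the iterates cannot climb the walls.* Take $\delta=\min\{\delta_0,\theta/(4C_1)\}$. Then (5.9) and (3.1) give $2\delta\sigma^2|\Delta U|\le\frac12\theta\psi\ell+\chi\sigma^4$. With (3.2),
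$$\Phi(x_+,\mu)-\Phi(x,\mu)\le-\theta\psi\ell+\delta\sigma^2|\Delta U|\le-\tfrac12\theta\psi\ell-\delta\sigma^2|\Delta U|+\chi\sigma^4 .$$
In particular $\mu F(x_+)\le\Phi(x_+,\mu)\le2\sigma^2$. So if $\sigma\le\theta/2$, then (3.3) gives
$$(\mu_+-\mu)F(x_+)\le2\sigma^2\mu\ell/\theta\le\tfrac12\theta\psi\ell .$$
Adding the last two displays, we obtain
$$\Phi(x_+,\mu_+)\le\Phi(x,\mu)-\delta\sigma^2|\Delta U|+\chi\sigma^4.\tag{5.10}$$
If $\sigma^2\le0.05$, this yields $\Phi(x_+,\mu_+)\le1.35\,\sigma^2$ for either value of $\chi$. So the next pair is trapped unless $|U_+|>M/2$.

*Step 3: counting.* Let $k$ be the first index, if any, at which the pair is not trapped. Then $|U_k|>M/2$ and $\Phi(x_k,\mu_k)\ge0$, while $U_0=0$. Summing (5.10), and using (5.6) with $V(\zeta^0)\le\delta M/4$, gives
$$\tfrac12\delta\sigma^2M\le\sigma^2\big(\tfrac14\delta M+o(1)\big)+k\sigma^4 .$$
Since $M\ge1$, we get $k\ge\delta M/(8\sigma^2)$ for small $\varepsilon$. This is of order $\sigma^{-2-D}$, that is, of order $\varepsilon^{-(2+D)/4}$. ∎

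**COROLLARY 5.1.** *Take $m=4$ and the logarithmic barrier, so that $\vartheta=8$.*

(a) *Fix $\theta\le1/4$. On the instances of Theorem 5.1, the shortest $\theta$-descent sequence that starts at $x_0$ with $\mu_0\le5\varepsilon^{2/3}$ and reaches gap $\varepsilon$ has $\Theta(1/\varepsilon)$ steps.*

(b) *Fix the constants in Lemma 3.1. For every small $\varepsilon$ there is an instance on which Algorithm 4.1 of [11], with bounded radii and steps satisfying (3.5), needs $\Omega(1/\varepsilon)$ accepted steps to reach gap $\varepsilon$ from $x_0$. This holds for every increasing sequence of parameters $\eta_k$ with $\eta_0\ge\varepsilon^{-2/3}/5$.*

*Proof.* Combine Theorem 5.1, for $\nu=8$, with Theorem 3.1 and Lemma 3.1. ∎

## 6. The starting point and the trust-region subproblem

We first show that the algorithm of [11] regards $x_0$ as well centered. The same is true of the whole segment from the analytic center $x(1)=0$ to $x_0$.

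**PROPOSITION 6.1.** *Take the instances of Theorem 5.1 with $F=-\sum_i\ln s_i$, and fix $\epsilon_1,\epsilon_2>0$. For small $\varepsilon$ and all $a\in[\varepsilon^{2/3},1]$, the point $x(a)$ passes the test (3.4) with $\mu=5a$.*

*Proof.* At $x=x(a)$ we have
$$\|d\|_x^2=\frac{|\dot s|^2}{a^2}+\frac{2m|d_z|^2}a,\qquad f_\mu'(x)=(2\sigma^2Bz,\,0).$$
On the support of $\zeta^0$ we have $|u_j|\le2$ and $|\gamma_j|\le4$. So $|B\zeta^0|$ is bounded independently of $\varepsilon$. Hence $g/\mu=O(\sigma^2/\sqrt a)=O(\varepsilon^{1/6})$.

For the curvature test, direct computation gives
$$\langle d,f_\mu''(x)d\rangle=2\sigma^2\langle d_z,Bd_z\rangle-2|d_t|^2+5|\dot s|^2/a .$$
Differentiating $t=\sigma\sum_jz_j^2\gamma_j+s-\bar s\mathbf 1$ gives $|d_t|\le|\dot s|+8\sigma|d_z|$.

We also have $B\succeq-5I$. For $m=1$ this is clear. For $m\ge2$ it follows from $\delta\le\kappa/2$ and the bound $|\gamma(u)|^2\ge\frac\kappa2(|u|-1)-4$, which is a consequence of (4.2) and $|\gamma(0)|\le2$. Therefore
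$$\langle d,f_\mu''(x)d\rangle\ge-C\sigma^2|d_z|^2\ge-C\sigma^2\mu\|d\|_x^2 ,$$
and $\lambda/\mu\ge-C\sigma^2$. ∎

For $m=1$ our instance is a trust-region subproblem in the plane:
$$\min\ \ 5(1-|z|^2)-50\sqrt\varepsilon\,(z_1^2-z_2^2)\qquad\text{subject to}\quad|z|\le1.\tag{6.1}$$
Lu and Yuan [11, section 5] observed that their algorithm slows down on some nonconvex trust-region subproblems once $\eta$ is large, and they left the cause open. Theorem 5.1 shows that such a slowdown occurs even with exact steps in two variables, since (6.1) requires $\Omega(\varepsilon^{-1/2})$ steps from $x_0$. A weaker bound needs no sufficient decrease at all.

**PROPOSITION 6.2.** *Consider (6.1) with any $\nu$-barrier, where $\nu$ is fixed, and start at $x_0$ with $\mu_0\le5\varepsilon^{2/3}$. Suppose that (3.1) holds, that the weights are nonincreasing, and that $f_{\mu_k}(x_{k+1})\le f_{\mu_k}(x_k)$ for all $k$. Then $\Omega(\varepsilon^{-1/4})$ steps are needed to reach gap $\varepsilon$.*

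*Proof.* Since $F\ge0$, we have $q(x_k)\le f_{\mu_k}(x_k)\le f_{\mu_0}(x_0)=o(\sqrt\varepsilon)$. So $1-|z|^2\le11\sqrt\varepsilon$ at every iterate. By Lemma 5.1(a), each step has Euclidean length $O(\varepsilon^{1/4}/\theta)$. By Lemmas 4.2(c) and 5.1(d), an iterate with gap at most $\varepsilon$ has $|U|>1/2$. Such a point is at distance at least $1/5$ from $x_0$. ∎

This covers every run of Algorithm 4.1 of [11] from this start with bounded radii, under its original step conditions.

## 7. Concluding remarks

For methods with bounded steps and Cauchy-type decrease, the barrier parameter controls the gap at the end of an inner iteration but does not control the work needed to get there. From our starting point, four second-order cones already force the full rate $1/\varepsilon$.

Three questions remain open. We do not know whether the exponents $1/2$ and $3/4$ for one and two cones are optimal. Our theorem does not apply to a method that restarts at the analytic center or begins with a weight of order one, since such a method need not pass through $x_0$. Finally, for methods that are only monotone, we have proved only the exponent $1/4$.

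## Appendix

We prove Lemma 4.1, identifying $E_0$ with $\mathbb R^{m-1}$. For $m=2$, take $\Gamma(u)=u$ and $\kappa=1/2$. Now let $m\in\{3,4\}$.

A *cell* is a closed unit cube centered at a lattice point. A *chain* is a sequence of distinct cells in which consecutive cells share a facet. Fix a large integer $r$ and put $b=2r+1$. The *block* consists of the cells with centers in $[-r,r]^{m-1}$. Its *gates* are the cells centered at $\pm re_i$. Its *inner* cells are those with centers in $[-r+1,r-1]^{m-1}$.

**LEMMA A.1.** *For large $r$ there is an integer $p$ with $b^D\le p\le b^2$ such that any two distinct gates are the ends of a chain of exactly $p$ cells whose other cells are inner.*

*Proof.* By symmetry, the gates are $-re_1$ and either $re_1$ or $-re_2$. Go straight from the first gate to the center, and then straight to the second gate. This uses $b$ cells.

For each integer $1\le i\le(r-1)/2$, replace the move from $-2ie_1$ to $(1-2i)e_1$ by a tooth: go $r-1$ cells in the direction $e_2$, move across, and come back. The resulting planar chain has
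$$p_0=b+2(r-1)\lfloor(r-1)/2\rfloor$$
cells. This number is odd, and $b^2/8\le p_0\le b^2$ for large $r$. If $m=3$, then $D<2$, and we take $p=p_0$.

If $m=4$, the inner cells of this planar chain contain $(p_0-3)/2$ disjoint consecutive pairs. Each pair can carry a tooth in the direction $e_3$, which adds any even number of cells up to $2(r-1)$. These teeth are disjoint. Since $b^2-p_0$ is even and $(p_0-3)(r-1)\ge b^2$ for large $r$, we can reach exactly $p=b^2$. ∎

*Proof of Lemma 4.1.* To refine a chain, dilate it by $b$, so that each cell becomes a block. In each block, insert a chain from Lemma A.1 between the gates that face the preceding and the following block. Use the gate $-re_1$ to enter the first block and the gate $re_1$ to leave the last.

Starting from one cell, $j$ refinements produce a chain of $p^j$ cells in a cube of side $b^j$. Its two end gates face the outside of that cube. If two cells of a refined chain touch and lie in different blocks, then they are facing gates, and so they are consecutive. Hence, at every stage, the indices of touching cells differ by less than $p$.

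Take two cells of the final chain whose indices differ by $l\ge p$, and choose $i$ with $p^{i+1}\le l<p^{i+2}$. Their ancestors of side $b^i$ have indices differing by at least $p$, so these ancestors do not touch. The two cells are therefore at distance at least $b^i\ge\sqrt l/b^2$.

Now cross each cell from the center of its entry facet to the center of its exit facet, by a segment or by a quarter circle of radius $1/2$. This gives a simple $C^1$ curve whose unit tangent is $2$-Lipschitz in arclength. Its length in each cell is $1$ or $\pi/4$.

If $\Gamma(u)$ and $\Gamma(v)$ lie in cells whose indices differ by $l\ge p$, then $|u-v|\le2l$, and so
$$|\Gamma(u)-\Gamma(v)|^2\ge|u-v|/(2b^4).$$
Otherwise both points lie on an arc made of at most $p$ pieces. Up to translation there are finitely many such arcs, and each is simple, regular, and $C^1$. So $|\Gamma(u)-\Gamma(v)|\ge c|u-v|$, where $c>0$ depends only on $p$.

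Finally, take the least $j$ with $p^j\pi/4\ge2\Lambda$, and keep a subarc of length $2\Lambda$. Its diameter is at most $\sqrt3\,b^j\le\sqrt3\,p^{j/D}\le\sqrt3\,(3p\Lambda)^{1/D}$. A sufficiently small $\kappa$ now satisfies all the requirements. ∎
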